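# Disjoint Subtrajectory Clustering: Algorithms and the Price of Concatenation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pathlet dictionary is meant to express every trajectory in a collection as a concatenation of shared curves. The known approximation algorithms solve a covering problem instead, in which the subtrajectories assigned to pathlets may overlap. We give an $O(\log^3 m)$-approximation algorithm for the problem without overlaps. It applies to arbitrary trajectories with $m$ points in total, under the discrete Fréchet distance and the objective of Agarwal et al. (PODS 2018).

The algorithm rests on a structural theorem. For every $t\ge1$, a cover by $k$ pathlets with radius $\Delta$ can be turned into a partition with $O(ktm^{1/t})$ pathlets and radius $O(t\Delta)$. In particular, $O(k\log m)$ pathlets suffice for radius $O(\Delta\log m)$. We prove that this trade-off is optimal up to the constant in the exponent. We also show that forbidding overlaps raises the optimal cost by a factor of $O(\log^2m)$, and that this is tight up to $(\log\log m)^2$.

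**Keywords:** subtrajectory clustering; pathlets; Fréchet distance; approximation algorithms

## 1 INTRODUCTION

Moving objects tend to reuse portions of one another's routes. Subtrajectory clustering summarizes this shared structure by a small dictionary of curves, called *pathlets*, from which the trajectories can be reassembled. Agarwal, Fox, Munagala, Nath, Pan, and Taylor [1] made this an optimization problem that charges for the dictionary size, for uncovered points, and for the distances between subtrajectories and their pathlets. They obtained an $O(\log m)$-approximation through set cover.

Their motivating picture is that a trajectory is a *concatenation* of pathlets, with gaps. Their optimization problem asks only that it be *covered*. The difference matters for compression and segmentation. If two assigned subtrajectories overlap, then concatenating their pathlets traverses the common part twice, and the result can be arbitrarily far from the trajectory. Trimming does not repair this: the members of a cluster get trimmed at different places, and each may then need a pathlet of its own.

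This paper asks whether a good dictionary for concatenation can be computed, and how much larger it must be than a dictionary for covering.

### 1.1 Our Contributions

**Removing overlaps.** Our main result (Section 4) turns any clustering with $k$ pathlets and radius $\Delta$ into one that covers the same points exactly once, with $O(ktm^{1/t})$ pathlets and radius $O(t\Delta)$. It works in every metric space and assumes nothing about the trajectories.

The idea is as follows. Each end of a pathlet keeps a set of positions at which it can be cut, meaning that both sides of the cut can be assembled from curves already in the dictionary. If two overlapping ends agree on a cut, their overlap can be removed for free. Otherwise their sets are disjoint, and two new curves let one end take over all the cuts of the other. Its set then doubles, which can happen only $\log_2 m$ times.

**Algorithms.** For the objective of [1], we remove all overlaps at a loss of $O(\log^2m)$, which gives an $O(\log^3m)$-approximation (Section 5). If each copy of a pathlet may be used only once per trajectory, as in [1], we lose one more logarithm. To our knowledge, no polylogarithmic approximation was known in either case. The freedom to create pathlets is essential: with a prescribed candidate set, the problem is as hard as Label Cover (Section 3).

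**Lower bounds.** Some inputs on the real line are covered by two pathlets with radius 1, yet need $m^{\Omega(1/t)}$ pathlets in any partition of radius $t$. The same construction shows that the loss in the objective can be $\Omega((\log m/\log\log m)^2)$ (Section 6).

### 1.2 Prior Work

The covering problem has been studied extensively since [1]. Akitaya et al. [2] introduced a version with a fixed radius and pathlets of bounded complexity. Later algorithms [4, 8, 10] brought the guarantee to a logarithmic factor in size and a factor 4 in radius, in near-cubic time or better. All of them permit overlaps.

Disjointness has been imposed in other work, but without a global guarantee. Buchin et al. [5] approximate a single cluster of disjoint subtrajectories. Van der Hoog et al. [11] repeatedly extract such a cluster and delete its points. Lee et al. [14] segment first and cluster afterwards.

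Concatenation has also been studied when matches must be exact. Chen et al. [7] and Tang et al. [16] learn pathlets on a road network through relaxations. For strings, Hermelin et al. [9] gave algorithms whose ratios grow polynomially with the string length, and Canzar et al. [6] gave an exact solver. In the exact setting, locally consistent parsing [12, 15] offers another route to a logarithmic loss, and we claim no novelty for that case. Such parsing relies on equal substrings being treated equally. Section 6 shows that approximate matching behaves differently, since any constant-factor increase in the radius forces a polynomial loss in size.

Our algorithm borrows two classical ideas. Its rounds resemble Borůvka's spanning tree algorithm, and its measure of progress resembles the cube-doubling argument of Babai and Szemerédi [3]. Fréchet matchings can collapse distinct points and accumulate error, and the analysis has to control both effects.

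## 2 THE CLUSTERING MODEL

Trajectories and pathlets are finite point sequences in a metric space, whose distance we write as $\|p-q\|$. The input $\mathcal T$ has $m\ge2$ points in total. Points are identified by their indices, so locations may repeat. A *subtrajectory* is a contiguous subsequence of a trajectory.

A *coupling* of two sequences walks from their first points to their last points, advancing in one or both at each step. The discrete Fréchet distance $\mathrm{fr}$ is the minimum, over all couplings, of the largest distance between coupled points. It satisfies the triangle inequality and is unaffected by repeating a point. For concatenations,
$$\mathrm{fr}(XX',YY')\le\max\{\mathrm{fr}(X,Y),\mathrm{fr}(X',Y')\}.$$

A *clustering* consists of a multiset $\mathcal P$ of pathlets and a set of assignments $(S,P)$ of subtrajectories to pathlets. Let $\tau(T)$ be the fraction of points of $T$ that lie in no assigned subtrajectory. Following [1], the cost of the clustering is
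$$c_1|\mathcal P|+c_2\sum_{T\in\mathcal T}\tau(T)+c_3\sum_{(S,P)}\mathrm{fr}(S,P),$$
where $c_1,c_2,c_3>0$ are given. Its *radius* is the largest value of $\mathrm{fr}(S,P)$.

A clustering is *disjoint* if no point belongs to two assigned subtrajectories. The *disjoint subtrajectory-clustering problem* asks for a disjoint clustering of minimum cost. In the *disjoint pathlet-cover problem*, the pathlets must come from a given set $\mathbb P$. The *price of concatenation* of an input is its optimal disjoint cost divided by its optimal cost.

By default, a pathlet may be used several times in one trajectory, as in [2, 5]. Agarwal et al. allow each copy of a pathlet only once per trajectory. We call such clusterings *single-use* and treat them in Section 5.2. All our negative results hold under both conventions.

## 3 HARDNESS

With overlaps, pathlet-cover has an $O(\log m)$-approximation for every candidate set [1]. We show that this approach does not extend to disjoint clusterings.

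An instance of Min-Rep, a minimization form of Label Cover, consists of a bipartite graph $(U\cup V,E)$ and nonempty relations $\Pi_e\subseteq[q]^2$ for $e\in E$. Each vertex must receive a set of labels so that the two ends of each edge $e$ hold a pair in $\Pi_e$. The total number of labels is to be minimized. For any $\varepsilon>0$, instances of size $N$ cannot be approximated within $2^{\log^{1-\varepsilon}N}$ in polynomial time, unless NP has quasi-polynomial-time algorithms [13].

Put $K=|E|q^2$. Choose distinct integers greater than $q$: one integer $z_e$ per edge, and integers $u_1,\dots,u_K$ per vertex $u$. For each $e=uv$ and $i\in[K]$, create the trajectory
$$\langle u_i,1,\dots,q,z_e,1,\dots,q,v_i\rangle .$$
For each $(a,a')\in\Pi_e$, add to $\mathbb P$ its three parts
$$\langle u_i,1,\dots,a\rangle,\quad\langle a+1,\dots,q,z_e,1,\dots,a'-1\rangle,\quad\langle a',\dots,q,v_i\rangle .$$
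Set $c_1=1$ and $c_2=c_3=m^2|\mathbb P|$.

A solution within a factor $\alpha<m$ of the optimum has no gaps and radius zero. Every candidate contains exactly one integer greater than $q$, so such a solution splits every trajectory into three parts of the displayed form. Hence, for each $i$, its pathlets with index $i$ form a feasible labeling. Conversely, there are at most $K$ middle candidates, so a labeling of size $s$ gives a solution of cost at most $K(s+1)$. Taking the best index $i$ therefore yields a $2\alpha$-approximation for Min-Rep.

**Theorem 3.1.** *For every $\varepsilon>0$, disjoint pathlet-cover on the real line has no polynomial-time $2^{\log^{1-\varepsilon}m}$-approximation, unless NP has quasi-polynomial-time algorithms.*

## 4 REMOVING OVERLAPS

In this section we are given a clustering with $k$ pathlets and radius $\Delta$, and we make it disjoint. The new dictionary consists of portions of the old pathlets, which we call *tiles*.

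### 4.1 From overlaps to junctions

It is convenient to replace couplings by bijections. We view $\langle p_1,\dots,p_h\rangle$ as the function on $(0,h]$ that equals $p_i$ on the *cell* $(i-1,i]$. We write $X[I]$ or $X(x,y]$ for the restriction of $X$ to a real interval $I=(x,y]$. For $x<y$, this *curve* stands for the sequence $\langle p_{\lfloor x\rfloor+1},\dots,p_{\lceil y\rceil}\rangle$. Two empty curves are at distance zero.

An *$\varepsilon$-matching* from $X$ to $Y$ is an increasing piecewise-linear bijection $\phi$ between their domains with $\|X(x)-Y(\phi(x))\|\le\varepsilon$ for all $x$. One exists if and only if $\mathrm{fr}(X,Y)\le\varepsilon$. Given a coupling, divide each cell equally among the pairs containing it and map corresponding parts linearly. Conversely, the pairs of cells visited by a matching form a coupling. Matchings can be restricted, inverted, composed, and concatenated.

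For $x\le y$ in the domain of $X$, define the *drift*
$$\omega_X(x,y)=\max_{x\le z\le y}\|X(z)-X(x)\|.$$
A finite set of positions is *$\rho$-separated* if every two consecutive elements have drift greater than $\rho$.

**Lemma 4.1.**
*(i) An $\varepsilon$-matching changes any drift by at most $2\varepsilon$.*
*(ii) A $0$-separated set has at most one element per cell.*
*(iii) If $x\le y$ lie in the domain $(x_0,x_1]$ of $X$, then $\mathrm{fr}(X(x_0,x],X(x_0,y])\le\omega_X(x,y)$.*

*Proof.* Part (i) is the triangle inequality. Part (ii) holds because the drift within a cell is zero. For (iii), couple the additional points of the longer curve with $X(x)$. □

As long as some assigned subtrajectory is contained in the union of the others, we discard its assignment. We call the remaining assignments *occurrences*. There are at most $m$ of them. Within a trajectory, their first points and their last points appear in the same order, and only consecutive occurrences can intersect. We fix an optimal matching between each occurrence and its pathlet.

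A *junction* $e$ is a pair of intersecting occurrences, and $X_e$ denotes their common part. Each pathlet has two *ports*, its head and its tail, and $P_v$ denotes the pathlet of port $v$. A junction joins the tail of its earlier pathlet to the head of its later one.

For each port $v$ of $e$, let $I_{e,v}$ be the interval of $P_v$ matched to $X_e$. These intervals are prefixes of the domain when $v$ is a head, and suffixes when $v$ is a tail. Thus *the intervals at a port are nested*. Composing the two matchings through $X_e$ gives a $2\Delta$-matching $g_e$ between the two intervals of $e$. We use it in both directions.

### 4.2 Growing the sets of cuts

The following procedure applies to any set of junctions whose occurrences are within distance $\Delta$ of their pathlets. Fix integers $b\ge2$ and $t\ge1$ with $b^t>m$, and put
$$\rho_j=(4(t-j)+2)\Delta\qquad(0\le j\le t).$$

Each port $v$ of these junctions keeps a *window* $W$, which is one of its intervals $I_{e,v}$, and a set $R\subseteq W$ of *cuts*. Let $W_v^j$ and $R_v^j$ be their values after round $j$.

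Initially all junctions are *open*. The window $W_v^0$ is the smallest interval at $v$, and $R_v^0$ contains only its right endpoint. We create the tile $P_v[W_v^0]$.

In round $j=1,\dots,t$, the ports take turns in any order. Port $v$ examines its open junctions $e$ in increasing order of $I_{e,v}$. Let $u$ be the other port of $e$, and let $R'=g_e(R_u^{j-1})$. Merge $R$ and $R'$ into a sorted list, keeping duplicates. A *collision* is a pair of neighbors in this list whose drift on $P_v$ is at most $\rho_j$.

1. If there is a collision, record one and close $e$.
2. Otherwise $v$ *absorbs* $e$. Create the tiles $P_v[I_{e,v}\setminus W]$ and $P_u[I_{e,u}\setminus W_u^{j-1}]$, omitting empty ones. Set $W\leftarrow I_{e,v}$ and $R\leftarrow R\cup R'$, and close $e$.

The turn of $v$ ends after $b-1$ absorptions, or when $v$ has no open junction left.

We say that a curve is *$(q,\varepsilon)$-tiled* if it is within distance $\varepsilon$ of a concatenation of at most $q$ tiles.

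**Lemma 4.2.** *The following hold for $0\le j\le t$.*

*(i) If $e$ is open after round $j$ and $v$ is a port of $e$, then $W_v^j\subseteq I_{e,v}$, and $R_v^j$ is a $\rho_j$-separated set of size $b^j$.*

*(ii) Up to the end of round $j$, each cut of a port $v$ splits $P_v[W]$, for the current window $W$, into two $(1+j(b-1),\,2j\Delta)$-tiled curves.*

*(iii) Every collision in round $j$ has one member from $R$ and one from $R'$.*

*Proof.* The case $j=0$ is immediate. Suppose that $v$ examines $e$ in round $j\ge1$. Since $e$ was open after round $j-1$, part (i) applies to both of its ports. Thus $R'$ is well defined, and the order of examination gives $W\subseteq I_{e,v}$.

We have $\rho_j=\rho_{j-1}-4\Delta$, so $R'$ is $\rho_j$-separated by Lemma 4.1(i). The set $R$ is $\rho_j$-separated at the start of the turn, and it stays so because it grows only when there is no collision. Neighbors in the merged list that come from the same set are consecutive in that set. This proves (iii).

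An element of $R\cap R'$ would cause a collision, so each absorption adds $b^{j-1}$ cuts. If a junction at $v$ survives the round, then $v$ made $b-1$ absorptions before reaching it. This proves (i).

For (ii), let $q=1+(j-1)(b-1)$. We show that both sides of every cut are $(q+h,2j\Delta)$-tiled after $h$ absorptions in the turn. When $e$ is absorbed, one side of each old cut is extended by the tile $P_v[I_{e,v}\setminus W]$, and the other side is unchanged. A new cut has the form $g_e(y)$ with $y\in R_u^{j-1}$. By induction, and using the tile $P_u[I_{e,u}\setminus W_u^{j-1}]$, the position $y$ splits $P_u[I_{e,u}]$ into two $(q+1,2(j-1)\Delta)$-tiled curves. Applying $g_e$ adds at most $2\Delta$ to the error. □

**Lemma 4.3.** *After round $t$, every junction is closed.*

*Proof.* Otherwise some $I_{e,v}$ contains a $2\Delta$-separated set of size $b^t>m$. Its image in $X_e$ is $0$-separated. Since $X_e$ has at most $m$ cells, this contradicts Lemma 4.1(ii). □

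### 4.3 Assembling the trajectories

We next show that every junction can be crossed without traversing anything twice.

**Lemma 4.4.** *Let $e$ join the tail of $A$ to the head of $B$, with intervals $I_A$ and $I_B$. There are sets $W_A\subseteq I_A$ and $W_B\subseteq I_B$, each empty or at some time a window of its port, and a concatenation $Z_e$ of at most $2bt$ tiles, such that*
$$\mathrm{fr}\big(X_e,\;A[I_A\setminus W_A]\;Z_e\;B[I_B\setminus W_B]\big)\le7t\Delta .$$

*Proof.* If $v$ absorbed $e$, take the window $I_{e,v}$ on the side of $v$, the empty set on the other side, and an empty $Z_e$. The distance is then at most $\Delta$.

Otherwise $e$ was closed by a collision in some round $j\ge1$. By Lemma 4.2(iii), the collision comes from a cut in a window $W_A\subseteq I_A$ and a cut in a window $W_B\subseteq I_B$. Let $\xi_A$ and $\xi_B$ be their images in the domain $(x_0,x_1]$ of $X_e$. Since $g_e$ is the composition through $X_e$, the drift from the smaller image to the larger is at most $\rho_j+2\Delta\le4t\Delta$.

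By Lemma 4.2(ii), $X_e(x_0,\xi_A]$ is within $(2t+1)\Delta$ of $A[I_A\setminus W_A]$ followed by at most $bt$ tiles. Likewise, $X_e(\xi_B,x_1]$ is within $(2t+1)\Delta$ of at most $bt$ tiles followed by $B[I_B\setminus W_B]$. By Lemma 4.1(iii), $X_e(x_0,\xi_B]$ is within $4t\Delta$ of $X_e(x_0,\xi_A]$. Concatenating at $\xi_B$ gives distance at most $(6t+1)\Delta$. □

On each pathlet, *mark* its two ends and the endpoints of all windows that its ports ever held. We add the portions between consecutive marks as *plain tiles*.

Consider a maximal chain $S_1,\dots,S_h$ of occurrences linked by junctions $e_1,\dots,e_{h-1}$. Its union is $Y_1X_{e_1}Y_2\cdots X_{e_{h-1}}Y_h$, where $Y_i$ belongs to $S_i$ alone. Match each $Y_i$ to its pathlet by the fixed matching, and match each $X_{e_i}$ as in Lemma 4.4. Together these match the union to a curve
$$C_1Z_{e_1}C_2\cdots Z_{e_{h-1}}C_h .$$
Here $C_i$ is the pathlet of $S_i$ with at most one window removed from each end. It runs from a mark to a mark, so it is a concatenation of plain tiles.

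Pulling the tile boundaries back partitions the chain into real intervals, which we call *fragments*. Every fragment is within $7t\Delta$ of its tile.

Fragments may begin inside a cell. We therefore replace each fragment $(x,y]$ by $(\lceil x\rceil,\lceil y\rceil]$ and discard the empty ones. The results partition the points of the chain, and each fragment loses at most its first point. The next lemma shows that one variant of each tile absorbs this change.

**Lemma 4.5.** *For every sequence $Q$ and tolerance $r\ge0$, there is a suffix $Q^-$ of $Q$ with the following property. If $S=\langle s_1,s_2,\dots\rangle$ and $\mathrm{fr}(S,Q)\le r$, then $S^-=\langle s_2,\dots\rangle$ is within $5r$ of $Q$ or of $Q^-$.*

*Proof.* Let $q_1$ be the first point of $Q$. Obtain $Q^-$ by deleting the longest prefix that stays within $2r$ of $q_1$.

If $\|s_1-s_2\|\le4r$, then $\mathrm{fr}(S^-,S)\le4r$, and so $\mathrm{fr}(S^-,Q)\le5r$. Otherwise, take an optimal coupling. Points coupled with $s_1$ are within $2r$ of $q_1$, and points coupled with $s_2$ are farther than $2r$ from $q_1$. Hence $s_1$ is coupled with exactly the deleted prefix, and the remaining pairs couple $S^-$ with $Q^-$. □

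### 4.4 Analysis

A port holds at most $1+(b-1)t\le bt$ windows and creates at most $2bt$ tiles. A pathlet therefore has at most $2bt+1$ plain tiles. In total there are $O(kbt)$ tiles, and $O(bt)$ fragments per occurrence. Lemma 4.5 with $r=7t\Delta$ at most doubles the dictionary and gives radius $35t\Delta$.

For the running time, suppose that $t=O(\log m)$ and that pathlets have at most $m$ points. Every point lies in at most two occurrences, so all matchings can be computed in $O(m^2)$ time. Each junction is examined once, in $\tilde O(m)$ time, and tilings are recovered by following pointers from each cut to the cut it came from. Choosing $b=\lfloor m^{1/t}\rfloor+1$ gives our main result.

**Theorem 4.6.** *For every integer $t\ge1$, a clustering with $k$ pathlets and radius $\Delta$ can be converted into a disjoint clustering of the same points with $O(ktm^{1/t})$ pathlets and radius at most $35t\Delta$. Every new pathlet is a contiguous subsequence of an old one. If $t=O(\log m)$ and pathlets have at most $m$ points, the conversion takes $\tilde O(m^2)$ time.*

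## 5 DISJOINT SUBTRAJECTORY CLUSTERING

We now turn to the full objective, in which the occurrences have different distances and we pay for their sum.

### 5.1 Grouping by distance

Rescale the metric and the objective so that $c_1=c_3=1$. Given a clustering, discard redundant assignments as before. If an occurrence has distance greater than 1, make it its own pathlet. Neither step increases the cost. Let $k\ge1$ be the resulting number of pathlets and $D$ the sum of the distances.

Let $(S_1,P_1),(S_2,P_2),\dots$ be the occurrences in one trajectory, in order. Let $\delta_i$ be the least power of two that is at least $\max\{\mathrm{fr}(S_i,P_i),1/m\}$. The *level* of occurrence $i$ is
$$\Delta_i=\max_{i'}\,2^{-|i-i'|}\delta_{i'} .$$
Levels are powers of two in $[1/m,1]$, and consecutive levels differ by a factor of at most 2. Summing over all trajectories,
$$\sum_i\Delta_i\le3\sum_i\delta_i\le6(D+1).\tag{1}$$

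Make a copy $(P,\Delta)$ of each pathlet for each level, and assign every occurrence to the copy of its level. The level of a junction is the larger level of its two occurrences.

For each level $\Delta$, run the procedure of Section 4.2 on the junctions of that level, with $b=2$ and $t=\lfloor\log_2m\rfloor+1$. Then assemble the trajectories as in Section 4.3, using the windows from all runs as marks. Finally, apply Lemma 4.5 with tolerance $14t\Delta$ to every tile taken from a copy $(P,\Delta)$.

**Lemma 5.1.** *The result is a disjoint clustering of the same points, with $O(k\log^2m)$ pathlets and total distance $O((D+1)\log^2m)$.*

*Proof.* A copy $(P,\Delta)$ takes part only in the runs for $\Delta$ and $2\Delta$. It therefore has $O(t)$ marks, and its ports create $O(t)$ tiles. There are $O(k\log m)$ copies, which gives the bound on the dictionary.

Next we check the tolerances. If junction $e$ has level $\Delta$, then each tile of $Z_e$ is within $7t\Delta$ of its fragment and comes from a copy of level $\Delta$ or $\Delta/2$. A plain tile used for occurrence $i$ is within $14t\Delta_i$ of its fragment, because both adjacent junctions have level at most $2\Delta_i$. So Lemma 4.5 applies in both cases.

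Charge to occurrence $i$ the fragments of $C_i$ and of the following $Z_e$. There are $O(t)$ of them, and each has final distance $O(t\Delta_i)$. The bound now follows from (1). □

The gap penalty is unchanged and $k\ge1$, so the cost grows by a factor of $O(\log^2m)$.

### 5.2 Single-use clusterings

Even if the given clustering is single-use, one trajectory may use a tile at many junctions, and each such use needs its own copy. We spread this load by closing a junction through a collision only when it has many to choose from.

Let $M_0=1$ and $M_j=\lceil3M_{j-1}/2\rceil$, and let $t=O(\log m)$ be least with $M_t>m$. A turn still ends after one absorption. The rule for round $j$ becomes the following.

1. If there are more than $M_{j-1}/2$ collisions, record one uniformly at random and close the junction.
2. Otherwise absorb the junction. Delete the left member of every collision from the merged list, and keep exactly $M_j$ of the remaining cuts.

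In the second case at least $2M_{j-1}-\lfloor M_{j-1}/2\rfloor=M_j$ cuts remain. Each has drift greater than $\rho_j$ to its successor in the merged list, if it has one. Since $\omega(x,y)$ is nondecreasing in $y$, the cuts that we keep are $\rho_j$-separated. Hence Lemmas 4.2–4.4 and 5.1 hold with $M_j$ in place of $b^j$. The random choices affect only the curves $Z_e$.

**Lemma 5.2.** *If the given clustering is single-use, then with high probability the result can be made single-use with $O(k\log^3m)$ pathlets.*

*Proof.* A plain tile is used at most once per trajectory. For the other tiles, fix one run. It has $O(k)$ ports and $O(kt)$ tiles, where separately created tiles count as distinct.

In the proof of Lemma 4.2(ii), the two sides of a cut together use at most one tile from each round. So they use at most $t+1$ tiles, none of them twice. For a tile $Q$, let $\lambda(Q)$ be the sum, over all sets $R_v^j$, of the fraction of cuts in $R_v^j$ that use $Q$. Then $\sum_Q\lambda(Q)=O(kt^2)$.

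Fix a trajectory $T$. Each port belongs to at most one junction of $T$. A cut lies in at most two collisions of that junction, so in round $j$ it is selected with probability at most $4/M_{j-1}$. The expected number of uses of $Q$ in $T$ is therefore at most $4\lambda(Q)$.

This number is a sum of independent variables with values in $\{0,1,2\}$. By a Chernoff bound and a union bound, with high probability it is $O(\lambda(Q)+\log m)$ for all $Q$ and $T$. We provide that many copies of $Q$ and of $Q^-$. This takes $O(k\log^2m)$ copies for each of the $O(\log m)$ runs. □

### 5.3 Analysis

It remains to compute the initial clustering. For single-use clusterings, Agarwal et al. give a polynomial-time $O(\log m)$-approximation [1, Theorem 4.2 and Corollary 5.2].

Their argument also works when pathlets can be reused. Replacing each pathlet by its closest assigned subtrajectory at most doubles the distances, so $O(m^2)$ candidates suffice. The problem is then a weighted set cover, whose sets are single points left as gaps and pathlets together with their subtrajectories. To run the greedy algorithm, we need, for each candidate $P$ and each $h\le m$, the family of subtrajectories of least total distance to $P$ that covers $h$ new points. A left-to-right dynamic program finds it. Its state is the last point covered so far and the number of new points covered.

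The optimal disjoint cost is at least the optimal cost, so Lemmas 5.1 and 5.2 give the following.

**Theorem 5.3.** *For trajectories with $m$ points in any metric space, the price of concatenation is $O(\log^2m)$, and disjoint subtrajectory clustering has a deterministic polynomial-time $O(\log^3m)$-approximation. For single-use clusterings, the price is $O(\log^3m)$, and there is a randomized polynomial-time $O(\log^4m)$-approximation.*

Any covering algorithm can supply the initial clustering. For $\kappa$-packed trajectories in the plane with constant $\kappa$, Theorem 5.11 of [1] gives a single-use $O(\log^2m)$-approximation in $\tilde O(m^2)$ time, where $\tilde O$ also hides logarithms of the spread. Our conversion makes it a disjoint $O(\log^5m)$-approximation within the same time bound.

## 6 LOWER BOUNDS

We now show that the losses in Theorem 4.6 and Lemma 5.1 are inherent.

**Construction.** Let $r\ge1$ be an integer, let $N$ be a positive multiple of 8, and put $L=4(3N)^{20r}$ and $H=2r+1$. For $\sigma\in[L]^N$, define a metric on the alphabet $\Sigma=[2L]\cup\{\alpha,\beta\}$ by
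$$d(i,i')=\min\big(\{H\}\cup\{\|w\|_1: w\in\mathbb Z^N,\ w\cdot\sigma=i-i'\}\big)$$
for numbers $i,i'$. The letters $\alpha$ and $\beta$ are at distance $H$ from all others.

We encode letters on the real line, using the classical embedding of a metric into $\ell_\infty$. A *slot* is a pair $(\gamma,z)\in[N]\times\Sigma$, and $\nu(\gamma,z)$ is its lexicographic rank. The *block* of a letter $a$ lists the points
$$(H+2r^2+1)\,\nu(\gamma,z)+d(a,z)$$
in order of slot. The points with the same $\gamma$ form its $\gamma$th *group*. Points in different slots are more than $2r^2$ apart. The largest difference between corresponding points in the $\gamma$th groups of $a$ and $a'$ is exactly $d(a,a')$.

For $e\in[N]$, let $T_e$ be the concatenation of the blocks of the word
$$\alpha,\,1,\,2,\,\dots,\,L+\sigma_e,\,\beta .$$
Then $L\le m\le N^2(2L+2)^2$, so $\log m=\Theta(r\log N)$.

The encoding of $\alpha,1,\dots,L$ is a prefix of every $T_e$. The encoding of $1,\dots,L,\beta$ is within distance 1 of the suffix that starts at letter $\sigma_e+1$. Hence *two pathlets cover everything with radius 1*.

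In a disjoint clustering, call an assigned subtrajectory *precise* if its distance to its pathlet is at most $r$. Call a trajectory *cheap* if it has no gaps, all its subtrajectories have distance at most $r^2$, and at most $r$ of them are not precise.

**Lemma 6.1.** *For some $\sigma$, every disjoint clustering with at most $N/8$ pathlets has fewer than $N/2$ cheap trajectories.*

*Proof.* Suppose that $\sigma$ admits a clustering with at most $s=N/8$ pathlets and $N/2$ cheap trajectories. We consider only these trajectories, and show that $\sigma$ solves one of a small number of linear systems.

Two subtrajectories with the same pathlet are within $2r^2$ of each other, so an optimal coupling pairs only points in equal slots. Consecutive points have different slots, so this coupling advances in both sequences at every step. The two subtrajectories therefore have the same length and start in the same slot.

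Since $s<N$, there is a $\gamma$ such that no subtrajectory starts in a $\gamma$th group. Each $\gamma$th group then lies within one subtrajectory, and we give its letter to that subtrajectory. This splits each word into factors. All factors of a pathlet $P$ have the same length $\ell_P\le2L+2$, and we ignore empty factors.

The first letters of two precise factors of $P$ are within distance $2r<H$. So there is a number $y_P\in[2L]$ such that every precise factor of $P$ that starts with a number $p$ satisfies
$$p=y_P+w\cdot\sigma\quad\text{for some }w\in\mathbb Z^N\text{ with }\|w\|_1\le2r .$$

Index the word of $T_e$ from 0, so that the number $p$ stands at position $p$. Its *anchors* are the following positions, each written in the form $y+w\cdot\sigma$:

- position 0, with $y=0$ and $w=0$;
- the start of each precise factor that begins with a number, with $y=y_P$ and $w$ as above;
- position $L+2+\sigma_e$, just past the end, with $y=L+2$ and $w$ the $e$th unit vector.

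Between consecutive anchors lie at most $r+2$ factors: the first one, at most $r$ imprecise ones, and at most one that starts with $\beta$. Consecutive anchors $(y,w)$ and $(y',w')$ thus give an equation
$$(w'-w)\cdot\sigma=y-y'+\ell_{P_1}+\dots+\ell_{P_h},\qquad h\le r+2.\tag{2}$$
The vectors $w'-w$ along $T_e$ sum to the $e$th unit vector. Hence we can select $N/2$ equations (2) whose vectors are linearly independent. At most $L^{N/2}$ points of $[L]^N$ satisfy them.

We now count the possible systems. There are at most $(3L)^{2s}$ choices for all the numbers $\ell_P$ and $y_P$. Given these, and since $\|w'-w\|_1\le4r$, each equation can be chosen in at most
$$(2N+1)^{4r}(s+2)^2(s+1)^{r+2}\le(3N)^{10r}$$
ways. The number of vectors $\sigma$ that admit such a clustering is therefore at most
$$(3L)^{N/4}(3N)^{5rN}L^{N/2}=(3/4)^{N/4}L^N<L^N. \qquad\square$$

**Consequences.** Fix $\sigma$ as in Lemma 6.1. A disjoint clustering with radius at most $r$ and no gaps makes every trajectory cheap. It thus has more than $N/8$ pathlets, which is $m^{\Omega(1/r)}$ once $N\ge64$.

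For the objective, take $N=8r^2$, $c_1=N$, $c_2=mr^2$, and $c_3=1$. The cover by two pathlets costs at most $3N$. A disjoint clustering has either more than $r^2$ pathlets or more than $N/2$ trajectories that are not cheap, and each such trajectory contributes at least $r^2$. In both cases it costs at least $Nr^2/2$. The price of concatenation is therefore at least $r^2/6$, where $r=\Omega(\log m/\log\log m)$.

**Radius zero.** Finally, the factor $\log m$ in the dictionary size is needed however large a factor we allow in the radius. Consider the Zimin words $V_1=\langle1\rangle$ and $V_{j+1}=V_j\langle j+1\rangle V_j$. For $j\le h$, the word $V_j$ is both a prefix and a suffix of $V_h$. Let $T_j$ consist of two copies of $V_h$ that overlap in $V_j$. One pathlet covers $T_1,\dots,T_h$ with radius zero (two copies of it, if single-use), and $m\le h2^{h+1}$.

No trajectory has two equal consecutive points. So in a disjoint clustering of radius zero, all subtrajectories of a pathlet are equal. If there are no gaps, their letter-count vectors span those of the trajectories.

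Let $z_j$ be the letter-count vector of $V_j$. These vectors are linearly independent, because the letter $j$ first appears in $V_j$. The trajectories have vectors $2z_h-z_j$, which span the same space. Hence at least $h=\Omega(\log m)$ pathlets are needed.

**Theorem 6.2.** *Each of the following holds for arbitrarily large inputs on the real line.*

*(i) For any given integer $r\ge1$, the input is covered by two pathlets with radius 1, but every disjoint clustering with radius at most $r$ and no gaps has $m^{\Omega(1/r)}$ pathlets.*

*(ii) The price of concatenation is $\Omega((\log m/\log\log m)^2)$.*

*(iii) The input is covered by two pathlets with radius zero, but every disjoint clustering with radius zero and no gaps has $\Omega(\log m)$ pathlets.*

## 7 CONCLUSION

Covering trajectories by pathlets and concatenating them from pathlets are equivalent up to polylogarithmic factors, provided that new pathlets may be created. Every covering algorithm therefore yields a dictionary from which the covered portions of the trajectories can be reassembled.

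Theorem 6.2 limits algorithms that are analyzed against the best cover. It is not a hardness result, and the best approximation ratio for disjoint subtrajectory clustering remains open. We also do not know whether the extra logarithm for single-use clusterings is necessary, or whether a similar theorem holds for dynamic time warping.
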